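# Radial quadratic neural networks approximate the Shepp–Logan phantom at almost the curvelet rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shallow networks with quadratic decision functions and a smooth sigmoidal activation as ansatz functions for piecewise smooth images with smooth edges. Frischauf, Scherzer and Shi obtained the $L^2$-rate $N^{-1/2}$ on a wavelet class by using radial neurons as wavelets. We show that $N$ radial neurons approximate every planar image of the above kind, including the Shepp–Logan phantom, with error $O(N^{-1+\varepsilon})$. General quadratic neurons give $O(N^{-5/3+\varepsilon})$ if the edges have nonvanishing curvature. The outer weights have $\ell^1$-norm at most $N^{2/3}$, and under this constraint both exponents are optimal for nondegenerate edges. The construction rests on a sparse window function built from a totally real number field.

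**Keywords:** Quadratic neural networks; Shepp–Logan phantom; convergence rates; exponential sums.

**MSC:** 41A25; 41A46; 42C40; 65J22

## 1. Introduction

When an operator equation $F(\mathbf x)=\mathbf y$ is solved on a set of ansatz functions, the reconstruction is no better than the best approximation of the true solution from that set. Frischauf, Scherzer and Shi [7] proposed shallow networks with quadratic decision functions as such a set, with the Shepp–Logan phantom [16] as the leading example. We ask how well these networks can approximate images of this kind. We first fix the networks and the images.

**Definition 1.1 (Shallow networks).** Let $n\ge2$ and $\Omega=[0,1]^n$. Let $\sigma:\mathbb R\to\mathbb R$ have limits $0$ at $-\infty$ and $1$ at $+\infty$, and let $\sigma'$ be a Schwartz function. The logistic sigmoid is an example. Let $\mathcal D$ be a finite-dimensional space of real polynomials containing the constants. Its elements are the *decision functions*. A *network* with $N$ neurons is a function
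$$\Psi(x)=\sum_{j=1}^N\alpha_j\,\sigma(P_j(x)),\qquad \alpha_j\in\mathbb R,\ P_j\in\mathcal D .$$
Its *weight* is $\sum_j|\alpha_j|$. We put
$$E_{\mathcal D}(f;N,V)=\inf\big\{\|f-\Psi\|_{L^2(\Omega)}:\ \Psi\text{ has }N\text{ neurons and weight at most }V\big\}.$$
The coefficients of the $P_j$ are unrestricted. The main cases are:

- affine networks (**ALNN**), with $\mathcal D_{\rm aff}=\operatorname{span}\{1,x_1,\dots,x_n\}$;
- radial quadratic networks (**RQNN**), with $\mathcal D_{\rm rad}=\operatorname{span}\{1,x_1,\dots,x_n,|x|^2\}$;
- general quadratic networks (**GQNN**), with the space $\mathcal D_{\rm quad}$ of all polynomials of degree at most two.

**Definition 1.2 (Phantoms).** A *phantom* is a finite sum $f=\sum_i f_i\mathbf 1_{D_i}$, where the $f_i\in C^\infty(\mathbb R^n)$ are real and the $D_i$ are bounded domains with $C^\infty$ boundary. Different boundaries may cross.

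The main result of [7] is the rate $N^{-1/2}$ for **RQNN**s on a space $\mathcal L^1$ of functions with summable wavelet coefficients. Nonlinear approximation by radial kernels has likewise been analyzed by comparison with wavelets [5, 8]. For a planar image with curved edges, $N^{-1/2}$ is the wavelet rate, and it is also the rate familiar from ridge approximation (see [2, 12]).

Curvelets reach $N^{-1}(\log N)^{3/2}$, even for $C^2$ edges [3]. Erb, Hangelbroek and Ron [6] obtained the same rate with anisotropic Gaussians, which are general quadratic neurons with an exponential activation. This is the best rate for such images by shallow quadratic networks that we have found in the literature. Faster rates are available with more hidden layers [13].

The systems in [3, 6] use elongated elements. We show that radial neurons come arbitrarily close to the same exponent, and that general quadratic neurons exceed it. For every phantom $f$ and every $\varepsilon>0$ we prove
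$$E_{\mathcal D}(f;N,N^{2/3})\le C\,N^{-\beta+\varepsilon},\qquad
\beta=\begin{cases}1&\text{for }\mathcal D_{\rm rad},\ n=2,\\[2pt]
5/3&\text{for }\mathcal D_{\rm quad},\ n=2,\text{ nonvanishing curvature},\\[2pt]
\frac{2}{3(n-1)}&\text{for }\mathcal D_{\rm rad},\ n\ge3.\end{cases}$$
The last exponent should be compared with the wavelet exponent $\frac1{2(n-1)}$.

We also prove lower bounds in the plane. For the Shepp–Logan phantom the outcome is as follows, up to constants, for any fixed $A\ge2/3$.

| Neurons | Weight at most | Lower bound | Upper bound |
|---|---|---|---|
| affine | $N^A$ | $N^{-1/2-\varepsilon}$ | |
| the wavelet neurons of [7] | $N^A$ | $N^{-1/2-\varepsilon}$ | |
| radial | $N^{2/3}$ | $N^{-1}$ | $N^{-1+\varepsilon}$ |
| radial | $N^A$ | $N^{-3/2-\varepsilon}$ | $N^{-1+\varepsilon}$ |

The arithmetic idea behind the construction is due to Pohoata [14], who used it for the minimal distance problem. In a totally real field no nonzero square has trace zero, and the field norm turns this fact into a separation of real numbers.

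**Outline of this paper.** Section 2 relates decision functions to edges through their order of contact. Section 3 explains why the rate is governed by the cost of localizing a neuron. Section 4 constructs a cheap localization (Lemma 4.2) and derives the main result, Theorem 4.4. Section 5 contains the lower bounds. Two routine lemmas are proved in Appendix A.

Throughout, $p=n-1$. We write $O(\ell^\infty)$ for a quantity that is $O(\ell^m)$ for every $m$ as $\ell\to0$, and similarly $O(\lambda^{-\infty})$ as $\lambda\to\infty$.

## 2. Examples of decision functions and their order of contact

**Definition 2.1 (Order of contact).** Let $k\ge2$ be an integer.

1. $\mathcal D$ has *contact of order $k$* with $\partial D$ if there is a bounded family $(Q_y)_{y\in\partial D}$ in $\mathcal D$ such that
$$|\nabla Q_y(y)|=1,\qquad |Q_y(x)|\le C|x-y|^k\quad\text{for all }x,y\in\partial D .$$
2. A planar phantom $f$ has a *nondegenerate edge of order $k$* for $\mathcal D$ if the following holds in suitable Cartesian coordinates. On a disc $U\subset\Omega$ centered at $0$,
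$$f=\beta_0+\beta_1\mathbf 1_{\{x_2>\gamma(x_1)\}}\quad\text{a.e.},$$
where $\beta_0,\beta_1,\gamma$ are smooth, $\beta_1(0)\neq0$ and $\gamma(0)=\gamma'(0)=0$. Moreover, no nonzero $P\in\mathcal D$ satisfies $P(t,\gamma(t))=O(|t|^{k+1})$.

**Example 2.2.**

- **Tangent planes.** In every dimension, $\mathcal D_{\rm rad}$ has contact of order $2$ with every smooth boundary.
- **Osculating circles.** Let $n=2$. Along the graph of $\gamma$, the functions $1,x_1,|x|^2$ vanish to orders exactly $0,1,2$. The function $Q=x_2-\frac12\gamma''(0)|x|^2$ equals $\frac16\gamma'''(0)t^3+O(t^4)$ there. Hence $\mathcal D_{\rm rad}$ has contact of order $3$ with every smooth boundary. An edge is nondegenerate of order $3$ wherever the derivative of its curvature is nonzero.
- **Osculating conics.** If $\gamma''(0)\ne0$, then $1,x_1,x_1^2,x_1x_2,x_2^2$ vanish to orders exactly $0,\dots,4$. Subtracting a combination of the last three from $x_2$ gives a polynomial $Q$ that vanishes to order at least $5$. Hence $\mathcal D_{\rm quad}$ has contact of order $5$ with every smooth planar boundary of nonvanishing curvature. An edge is nondegenerate of order $5$ wherever the order of $Q$ is exactly $5$, that is, at a non-sextactic point.

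## 3. Motivation

### 3.1. Motivation 1: The Shepp–Logan phantom

The Shepp–Logan phantom is a combination of ten ellipse indicators, so ten general quadratic neurons with a step activation reproduce it [7, Section 3.1]. The convergence rates of [7], however, concern radial neurons, whose level sets cannot coincide with a noncircular ellipse. They are proved with the *wavelet neurons*
$$\sigma\big(r^2-\xi|x-y|^2\big),\qquad \xi>0,\ y\in\mathbb R^n,\ r\text{ fixed}. \tag{3.1}$$
The radius of such a neuron is comparable to the width of its transition layer. A general radial neuron can have a thin transition layer along a large circle, and this is the freedom that we use.

### 3.2. Motivation 2: Cutting an arc out of a circle

The following count is heuristic. An $L^2$-error $\lambda^{-1/2}$ requires the edge to be resolved to width $1/\lambda$. An osculating circle follows the edge to this accuracy along an arc of length $\ell=\lambda^{-1/3}$, so $1/\ell$ arcs are needed. The rest of each circle has to be cancelled by other neurons.

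Perturbing a decision function multiplies each frequency component of the neuron by a phase factor. Along the circle, this factor is approximately $e^{i(au+bu^2)}$, where $u$ is arc length. Cancellation therefore amounts to finding a sum of such factors that is concentrated on $|u|\lesssim\ell$.

With linear phases alone this takes about $1/\ell$ terms, because every sum $W$ of $M$ exponentials satisfies the Nikolskii inequality [1]
$$|W(0)|^2\le CM\int_{-1}^1|W(u)|^2\,du. \tag{3.2}$$
We show that with quadratic phases about $\ell^{-1/2}$ terms suffice. This gives $N\approx\ell^{-3/2}=\lambda^{1/2}$, and hence the error $N^{-1}$.

## 4. Convergence rates for the approximation of phantoms

Fix an even function $\varphi\in C_c^\infty((-1,1))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac12,\frac12]$. We first construct a window at a single scale.

**Lemma 4.1 (One scale).** *Let $\mathbb K$ be a totally real number field of degree $d\ge2$, let $R\in\mathbb N$, and put $h=(2R)^{-2d}$. There is a series $G(u,v)=\sum_\zeta c_\zeta e^{i(a_\zeta\cdot u+b_\zeta v)}$ on $\mathbb R^p\times\mathbb R$, with real frequencies, such that*
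$$G(u,v)=\varphi(|u|/h)\qquad\text{if }|u|\le1\text{ and }\big|v-|u|^2\big|\le h/4. \tag{4.1}$$
*With constants independent of $R$,*
$$\sum_\zeta|c_\zeta|\le C_1,\qquad \sum_\zeta|c_\zeta|^s\le C_s\,h^{-p/2-1/d}\quad(0<s<1). \tag{4.2}$$
*Moreover, $\sum_\zeta|c_\zeta|(|a_\zeta|+|b_\zeta|)^m<\infty$ for every $m\in\mathbb N$.*

*Proof.* Let $\mathcal O$ be the ring of integers of $\mathbb K$. Write $z^{(1)},\dots,z^{(d)}$ for the real conjugates of $z$, taken componentwise for vectors, and identify $z$ with $z^{(1)}$. Put $q=(d+2)R^2$ and $G(u,v)=G_1(u)G_2(v)$, where
$$G_1(u)=\sum_{z\in\mathcal O^p}\varphi\Big(\frac{|u-z/R|}{h}\Big)\prod_{i=2}^d\varphi\Big(\frac{|z^{(i)}|}{R}\Big),$$
$$G_2(v)=\sum_{y\in\mathcal O,\ q\mid\operatorname{Tr}y}\varphi\Big(\frac{v-y/R^2}{h}\Big)\prod_{i=2}^d\varphi\Big(\frac{y^{(i)}}{R^2}\Big).$$

**Verification of (4.1).** Let $(u,v)$ be as in (4.1), and suppose that $(z,y)$ contributes a nonzero term. Then $|z|\le2R$ and $|y|\le2R^2$. Hence $|\operatorname{Tr}y|\le(d+1)R^2<q$, which forces $\operatorname{Tr}y=0$.

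Consider the algebraic integer $\vartheta=y-z_1^2-\dots-z_p^2$. We have $|\vartheta^{(i)}|\le2R^2$ for $i\ge2$, and
$$|\vartheta|\le|y-R^2v|+R^2\big|v-|u|^2\big|+|Ru-z|\,|Ru+z|\le5R^2h .$$
The norm of $\vartheta$ is thus an integer of modulus at most $5\cdot2^{d-1}4^{-d}<1$, so $\vartheta=0$. Taking traces gives
$$0=\operatorname{Tr}y=\sum_{i=1}^d|z^{(i)}|^2 .$$
Therefore $z=0$ and $y=0$, and $G(u,v)=\varphi(|u|/h)\varphi(v/h)$. If the first factor is nonzero, then $|v|\le h^2+h/4\le h/2$, and the second factor is $1$.

**Verification of (4.2).** Let $L\subset\mathbb R^d$ be the Minkowski lattice of $\mathcal O$. Its dual $L^*$ is the image of the inverse different, which is a fractional ideal [11, Chapter III]. Hence $\Delta L^*\subset L$ for some $\Delta\in\mathbb N$, and the product of the coordinates of a nonzero point of $L^*$ has modulus at least $\Delta^{-d}$.

It follows that an axis-parallel box of volume less than $\Delta^{-d}$ contains at most one point of any translate of $L^*$. By subdivision, an axis-parallel box of volume $T\ge1$ contains $O(T)$ such points, whatever its shape.

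Let $\Phi(\zeta)=\int_{\mathbb R^p}\varphi(|x|)e^{-2\pi i\zeta\cdot x}dx$. Poisson summation gives
$$G_1(u)=\Big(\frac{R^dh}{\operatorname{covol}L}\Big)^p\sum_{\xi\in(L^*)^p}\ \prod_{i=1}^d\Phi(\zeta^{(i)})\ e^{-2\pi i\zeta^{(1)}\cdot u/h},$$
where $\zeta=(Rh\xi^{(1)},R\xi^{(2)},\dots,R\xi^{(d)})$. Since $R^dh=4^{-d}R^{-d}$, the prefactor is $O(R^{-dp})$, and each unit cube contains $O(R^{dp})$ points $\zeta$.

In $G_2$, write the indicator of $q\mid\operatorname{Tr}y$ as $q^{-1}\sum_{j=0}^{q-1}e^{2\pi ij\operatorname{Tr}y/q}$. For each $j$, Poisson summation gives a sum of the same form over a translate of $L^*$. The scale factors are now $R^2h,R^2,\dots,R^2$, with product $4^{-d}$. So the prefactor is $O(1/q)$, and each unit cube contains $O(q)$ points $\zeta$ in total.

Multiply the two expansions and put $T=R^{dp+2}$. The resulting series has $O(T)$ indices $\zeta$ in each unit cube, and
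$$|c_\zeta|\le C_mT^{-1}(1+|\zeta|)^{-m}\ \text{ for all }m,\qquad |a_\zeta|+|b_\zeta|\le C|\zeta|/h .$$
Since $T\le h^{-p/2-1/d}$, the remaining assertions follow. $\square$

The identity (4.1) holds only very close to the paraboloid. A neuron contains a whole band of frequencies, and varying the frequency dilates the paraboloid. We therefore need a relative tolerance that does not shrink with the window. We obtain it by fixing $h$ and multiplying rescaled copies of $G$.

**Lemma 4.2 (Sparse window).** *For $0<\varepsilon<\frac12$ and $A>0$ there are $\delta>0$ and $C_0\ge1$ with the following property. For every $0<w\le\frac12$ there is a sum $W(u,v)=\sum_{j=1}^Mc_je^{i(a_j\cdot u+b_jv)}$, with real frequencies, such that*
$$M\le w^{-p/2-\varepsilon},\qquad\sum_j|c_j|\le w^{-\varepsilon},\qquad w|a_j|+w^2|b_j|\le w^{-\varepsilon}.$$
*On the set*
$$\Gamma=\big\{(u,v):\ |u|\le1,\ \big|v-|u|^2\big|\le\delta(|u|^2+w^2)\big\}$$
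*it satisfies $W=1+O(w^A)$ for $|u|\le w$, and $W=O(w^A)$ for $|u|\ge C_0w$.*

*Proof.* Choose a totally real field of degree $d\ge3/\varepsilon$, for instance the maximal real subfield of a cyclotomic field. Put $B=2(A+p)$ and $s=\varepsilon/(3B)$. Then fix $R$ so large that the constants in (4.2) satisfy $C_1\le h^{-\varepsilon}$ and $C_s\le h^{-\varepsilon/3}$. Put $\delta=h/8$ and $C_0=2/h$.

Let $J\ge0$ be the largest integer with $h^J\ge2w$, and define
$$W_0(u,v)=\prod_{i=0}^{J-1}G(h^{-i}u,h^{-2i}v).$$
Let $(u,v)\in\Gamma$, $i<J$ and $|u|\le h^i$. Then $\big|v-|u|^2\big|\le h^{2i}\cdot h/4$, so by (4.1) the $i$-th factor equals $\varphi(|u|/h^{i+1})$.

Consequently $W_0=1$ on $\Gamma$ for $|u|\le w\le h^J/2$. If $|u|\ge C_0w>h^J$, then $h^{i+1}<|u|\le h^i$ for some $i<J$, and the $i$-th factor vanishes.

Now expand the product, without collecting terms. Its coefficients $c$ satisfy
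$$\sum|c|\le h^{-\varepsilon J}\le w^{-\varepsilon},\qquad\sum|c|^s\le w^{-p/2-2\varepsilon/3}\le w^{-p}.$$
Discard the terms with $|c|<w^B$. Their moduli sum to at most $w^{B(1-s)}w^{-p}\le w^A$. The number of remaining terms is at most $w^{-Bs}\sum|c|^s\le w^{-p/2-\varepsilon}$.

Finally, regard $|c|/\sum|c|$ as a product probability measure on the index tuples $(\zeta_0,\dots,\zeta_{J-1})$. The frequency $(a,b)$ of a term satisfies
$$w|a|+w^2|b|\le\sum_{i<J}wh^{-i}\big(|a_{\zeta_i}|+|b_{\zeta_i}|\big),\qquad\sum_{i<J}wh^{-i}\le1 .$$
By Lemma 4.1 and Minkowski's inequality, every moment of the left side is bounded independently of $w$. By Markov's inequality, the terms with $w|a|+w^2|b|>w^{-\varepsilon}$ have total modulus $O(w^\infty)$. Discarding these as well gives $W$. $\square$

We now use the window to represent a small piece of an edge. Let $\mathcal D\supseteq\mathcal D_{\rm rad}$ have contact of order $k$ with $\partial D$. Choose $\rho\in C^\infty(\mathbb R^n)$ that is positive in $D$, negative outside $\overline D$, and equal to the signed distance near $\partial D$.

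Choose a smooth real step $S$ with $S(-\infty)=0$, such that the Fourier transform $\int S'(\tau)e^{-i\eta\tau}d\tau$ equals $\varphi(\eta/2)$. Then $S(+\infty)=1$, and
$$g(\tau)=S(2\tau)-S(\tau)$$
is a Schwartz function with spectrum in $\{1\le|\eta|\le4\}$.

A *patch of size $\ell$* is a function
$$a=\chi\cdot g(\lambda\rho),\qquad\lambda=\ell^{-k},$$
where $\chi$ is supported in the ball of radius $\ell$ about some $y\in\partial D$, and $|\partial^\alpha\chi|\le C_\alpha\ell^{-|\alpha|}$ with fixed constants $C_\alpha$.

For a given patch we use Cartesian coordinates $x=(x',x_n)$ with origin $y$ and inner normal $e_n$. We choose the sign of $Q=\pm Q_y$ so that $Q(x)=x_n+O(|x|^2)$. This change of coordinates preserves $\mathcal D_{\rm rad}$, and $\Omega$ stays in a fixed ball. All estimates below are uniform in $y$ and $\chi$.

**Lemma 4.3 (One patch).** *For $0<\varepsilon<\frac12$ and $A>0$ there is $\omega\in C_c^\infty((\frac12,\frac32))$ with $\omega(1)=1$ such that the following holds with $\psi(\tau)=\int\omega(t)e^{it\tau}dt$. Every patch $a$ of sufficiently small size $\ell$ satisfies*
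$$a=\sum_{j=1}^Mc_j\psi(P_j)+O(\ell^A)\quad\text{on }\Omega,$$
*where $P_j\in\mathcal D$, $c_j\in\mathbb C$, $M=O(\ell^{-p/2-3n\varepsilon})$ and $\sum_j|c_j|=O(\ell^{-\varepsilon})$.*

*Proof.* Apply Lemma 4.2 with parameters $\varepsilon/2$ and $2A$, and with $w=2\ell^{1-\varepsilon}$. Let $\delta'<\frac12$ and $r$ be small positive constants. They are fixed below in terms of $\delta$ and the family $(Q_y)$, independently of $\ell$. Take $\omega$ supported in $|t-1|\le\delta'$ and equal to $1$ for $|t-1|\le\delta'/2$.

By Lemma A.1, up to $O(\ell^\infty)$ the patch is a sum of boundedly many functions
$$a_*(x)=\mathbf 1_{\{|x|\le r\}}\int b(x'/\ell,t)\,e^{it\eta\lambda Q(x)}dt,\qquad\tfrac12\le|\eta|\le8 .$$
Here $b(s,t)$ is supported in $\{|s|\le1,\ |t-1|\le\delta'/2\}$, and each of its derivatives is bounded uniformly. It suffices to approximate one $a_*$.

**Step 1: Construction.** Put $\tilde b(s,t)=b(s/t,t)$, which is supported in $|s|\le2$. Let $\tilde b^{\rm per}$ be its periodization, with period $3C_0w/\ell$ in each component of $s$ and period $2\pi$ in $t$. For $|t-1|\le\delta'$ we then have
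$$\tilde b^{\rm per}(tx'/\ell,t)=b(x'/\ell,t)\qquad\text{if }|tx'|<C_0w. \tag{4.3}$$
Put $\chi_0(x)=\varphi(2|x|/r)$ and
$$T(t,x)=\chi_0(tx)\ \tilde b^{\rm per}(tx'/\ell,t)\ W(tx',t|x|^2).$$

Expand $\tilde b^{\rm per}$ in its Fourier series. Expand $\chi_0$ in a Fourier series on a fixed cube that contains its support and all points $tx$ with $x\in\Omega$, $|t-1|\le\delta'$. In both series keep the frequencies of modulus at most $\ell^{-\varepsilon/2}$. The coefficient sums are $O(1)$ and the tails are $O(\ell^\infty)$. The product of the two truncated series has $O(\ell^{-2n\varepsilon})$ terms.

Every phase that occurs is $t$ times an element of $\mathcal D_{\rm rad}$. Thus, for $x\in\Omega$ and $|t-1|\le\delta'$,
$$T(t,x)=\sum_{j=1}^Mc_je^{itH_j(x)}+O(\ell^\infty),\qquad H_j\in\mathcal D_{\rm rad},$$
where $M$ and $\sum|c_j|$ obey the asserted bounds. The frequency bounds give
$$|H_j(x)|\le C\ell^{-\varepsilon/2}\mu(x),\qquad\mu(x):=1+|x|/\ell+|x|^2/w^2. \tag{4.4}$$
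Define $P_j=\eta\lambda Q+H_j\in\mathcal D$. Then
$$\sum_jc_j\psi(P_j(x))=\int\omega(t)\,T(t,x)\,e^{it\eta\lambda Q(x)}dt+O(\ell^\infty). \tag{4.5}$$

**Step 2: Points of $\Omega$ with $\lambda|Q(x)|>\ell^{-\varepsilon}\mu(x)$.** By (4.4), we have $|P_j(x)|\ge\frac14\ell^{-\varepsilon}$ for small $\ell$. Since $\psi$ is a Schwartz function, the left side of (4.5) is $O(\ell^\infty)$. Integration by parts in $t$ gives $a_*(x)=O(\ell^\infty)$ as well.

**Step 3: Points of $\Omega$ with $\lambda|Q(x)|\le\ell^{-\varepsilon}\mu(x)$.** By (4.5), it is enough to show that
$$T(t,x)=\mathbf 1_{\{|x|\le r\}}\,b(x'/\ell,t)+O(\ell^A)\qquad\text{for }|t-1|\le\delta'. \tag{4.6}$$
If $|x|>r$, then $\chi_0(tx)=0$ and (4.6) holds. So let $|x|\le r$. Since $k\ge2$,
$$|Q(x)|\le\ell^{2-\varepsilon}\mu(x)\le(w+|x|)^2 .$$
Hence $|x_n|\le C(w+|x|)^2$. For small $r$ and $w\le r$, this implies $|x_n|\le C'r(w+|x'|)$.

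For $(u,v)=(tx',t|x|^2)$ we have
$$v-|u|^2=t(1-t)|x'|^2+tx_n^2 .$$
We can therefore fix $\delta'$ and $r$ so small that $(u,v)\in\Gamma$. There are three cases.

- If $|x'|\le\ell$, then $|u|\le w$, so $W=1+O(\ell^A)$. Also $|x|=O(w)$, so $\chi_0(tx)=1$ for small $\ell$. Now (4.6) follows from (4.3).
- If $|x'|>\ell$ and $|u|<C_0w$, then $b(x'/\ell,t)=0$, and $T=0$ by (4.3).
- If $|u|\ge C_0w$, then $b(x'/\ell,t)=0$ and $W=O(\ell^A)$. The other two factors of $T$ are bounded.

This proves (4.6). $\square$

Summing over patches and scales gives the main result.

**Theorem 4.4 (Convergence rate).** *Let $f=\sum_if_i\mathbf 1_{D_i}$ be a phantom. Suppose that $\mathcal D\supseteq\mathcal D_{\rm rad}$ has contact of order $k$ with every $\partial D_i$. Then for every $\varepsilon>0$ there is $C$ such that*
$$E_{\mathcal D}(f;N,N^{2/3})\le C\,N^{-\frac{k}{3(n-1)}+\varepsilon}\qquad\text{for all }N\in\mathbb N .$$

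*Proof.* We first treat a single term $f_1\mathbf 1_D$. Let $\varepsilon<\frac12$, let $\Lambda$ be a large power of two, and let $\lambda_0$ be the power of two in $[\Lambda^\varepsilon,2\Lambda^\varepsilon)$. The function $S$ approaches its limits rapidly, so
$$\|\mathbf 1_D-S(\Lambda\rho)\|_{L^2(\Omega)}=O(\Lambda^{-1/2}).$$
With $\lambda$ running over powers of two,
$$f_1S(\Lambda\rho)=f_1S(\lambda_0\rho)+\sum_{\lambda_0\le\lambda<\Lambda}f_1\,g(\lambda\rho).$$
Take $\psi$ from Lemma 4.3 with $A=p+k/\varepsilon$.

**The edge terms.** Fix $\lambda$ and put $\ell=\lambda^{-1/k}$. A partition of unity gives $O(\ell^{-p})$ admissible cutoffs $\chi$ of bounded overlap, whose sum equals $f_1$ within distance $\ell/4$ of $\partial D$. On the rest of $\Omega$ we have $g(\lambda\rho)=O(\ell^\infty)$, because $\lambda\ell\ge1/\ell$.

Lemma 4.3 therefore approximates $f_1g(\lambda\rho)$ by $O(\ell^{-3p/2-3n\varepsilon})$ terms $c_j\psi(P_j)$, with $\sum|c_j|=O(\ell^{-p-\varepsilon})$. The uniform error is $O(\ell^{A-p})=O(\lambda^{-1/\varepsilon})$. These errors sum to $O(\Lambda^{-1})$.

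**The smooth term.** Multiply $f_1S(\lambda_0\rho)$ by a fixed cutoff equal to $1$ on $\Omega$, and expand it in a Fourier series on a large cube. Its derivatives of order $m$ are $O(\lambda_0^m)$. So the frequencies $|\xi|\le\lambda_0^2$ give accuracy $O(\lambda_0^{-\infty})$.

Poisson summation and $\omega(1)=1$ give
$$2\pi e^{i\xi\cdot x}=\sum_{j\in\mathbb Z}e^{ij}\psi(\xi\cdot x-j).$$
On $\Omega$ this series can be truncated at $|j|\le C\lambda_0^2$, again with error $O(\lambda_0^{-\infty})$. Altogether we use $O(\lambda_0^{2n+2})$ terms with bounded coefficients.

**The activation.** Replace each $\psi$ by the sum from Lemma A.2 with $m=\lceil\lambda_0^{1/2}\rceil$, and take real parts. This multiplies the number of terms by $O(\lambda_0)$ and the coefficient sum by $O(1)$. The additional error is $O(\Lambda^{-\infty})$.

Adding the networks for the finitely many terms of $f$, we obtain an $L^2$-error $O(\Lambda^{-1/2})$ with
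$$\text{at most }C\Lambda^{\frac{3p}{2k}+c\varepsilon}\text{ neurons and weight at most }C\Lambda^{\frac pk+c\varepsilon}.$$
Here $C\ge1$, and $c$ depends only on $n$. For large $N$, take the largest $\Lambda$ with $C\Lambda^{p/k+c\varepsilon}\le N^{2/3}$. The number of neurons is then at most $N$. Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

Example 2.2 now gives the rates announced in the introduction.

**Corollary 4.5 (Rates for RQNNs and GQNNs).** *Let $f$ be a phantom and $\varepsilon>0$. Networks with $N$ neurons and weight at most $N^{2/3}$ approximate $f$ in $L^2(\Omega)$ with error*

1. *$O(N^{-1+\varepsilon})$ for **RQNN**s, if $n=2$;*
2. *$O(N^{-5/3+\varepsilon})$ for **GQNN**s, if $n=2$ and all boundaries have nonvanishing curvature;*
3. *$O(N^{-\frac2{3(n-1)}+\varepsilon})$ for **RQNN**s, if $n\ge3$.*

**Remark 4.6.** In [7, Section 4] the zero set of a radial decision function is required to be a sphere. This does not change the rates. By (4.4), each decision function coming from a patch changes sign between $\pm re_n$, even after the shifts of size $O(\lambda_0^{1/2})$ from Lemma A.2. It is therefore affine or has a spherical zero set. On $\Omega$, affine functions are uniform limits of radial decision functions with spherical zero sets.

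**Remark 4.7.** The verification of (4.1) is Pohoata's trace and norm argument [14, Sections 3 and 4], which builds on work of Hunter, Pohoata, Verstraëte and Zhang. The functions $G_1$ and $G_2$ are smoothed model sets in the sense of Meyer [10]. Repeating one configuration over many scales is familiar from [9, 15], and truncation by an $\ell^s$ quasi-norm is Stechkin's argument.

What is added here is the passage from arithmetic separation to a sparse window, and from that window to neurons. For $p=1$, the functions $W(u,u^2)$ also show that (3.2) fails for quadratic phases, even if $M$ is replaced by $M^{2-\varepsilon}$.

## 5. Lower bounds

In this section $n=2$. Bounds on the outer weights are customary in this context; see for instance [17]. The inner parameters remain unrestricted.

**Theorem 5.1 (Lower bounds).** *Let $f$ have a nondegenerate edge of order $k$ for $\mathcal D$.*

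1. *There is $c>0$ such that $E_{\mathcal D}(f;N,V)\ge cV^{-k/2}$ for all $N$ and all $V\ge1$.*
2. *For all $A,\varepsilon>0$ there is $c>0$ such that $E_{\mathcal D}(f;N,N^A)\ge cN^{-k/2-\varepsilon}$ for all $N$.*

*Proof.* Fix a norm on $\mathcal D$. By nondegeneracy and compactness of the unit sphere, there are an interval $I$ about $0$ and $c>0$ with the following property. For every $P\in\mathcal D$, some derivative of $t\mapsto P(t,\gamma(t))$ of order $j\in\{0,\dots,k\}$ has modulus at least $c\|P\|$ throughout $I$.

The classical sublevel estimate (see [4]) states that if $|F^{(j)}|\ge1$ on an interval, with $j\ge1$, then $\{|F|\le\vartheta\}$ has measure at most $C_j\vartheta^{1/j}$ there. For $j=0$ and $\vartheta<1$ this set is empty. Hence
$$\big|\{t\in I:|P(t,\gamma(t))|\le\vartheta\|P\|\}\big|\le C\vartheta^{1/k}\qquad(P\neq0,\ \vartheta>0). \tag{5.1}$$
We shrink $I$ so that the arc over $I$ lies well inside $U$ and $\beta_1$ is bounded away from zero on it.

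Given $m\ge1$, choose a real $\theta\in C_c^\infty((-1,1))$ that annihilates polynomials of degree less than $m$ and satisfies $\int_0^1\theta=1$. This is possible because $\mathbf 1_{(0,1)}$ is not a polynomial on $(-1,1)$. For measurable $I'\subset I$ with $|I'|\ge|I|/2$, and for small $\delta>0$, put
$$\mathcal T(F)=\int_{I'}\int_{-1}^1F(t,\gamma(t)+\delta s)\,\theta(s)\,ds\,dt .$$
Then $|\mathcal T(F)|\le C\delta^{-1/2}\|F\|_{L^2(\Omega)}$ and $\mathcal T(f)=\int_{I'}\beta_1(t,\gamma(t))\,dt+O(\delta)$. So there is $c_0>0$, independent of $I'$ and $\delta$, such that
$$|\mathcal T(\Psi)|\le c_0\quad\Longrightarrow\quad\|f-\Psi\|_{L^2(\Omega)}\ge c\,\delta^{1/2}. \tag{5.2}$$

**Proof of 1.** Take $m=1$ and $I'=I$. For $F=\mathbf 1_{\{P>0\}}$, the inner integral vanishes unless $P$ has a zero on the segment of integration. In that case $|P(t,\gamma(t))|\le C\delta\|P\|$. By (5.1), $|\mathcal T(\mathbf 1_{\{P>0\}})|\le C\delta^{1/k}$ for all $P\in\mathcal D$.

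Since
$$\sigma(P)=\int\sigma'(\tau)\mathbf 1_{\{P-\tau>0\}}\,d\tau,$$
we get $|\mathcal T(\Psi)|\le CV\delta^{1/k}$. Now apply (5.2) with $\delta=c_1V^{-k}$ and $c_1$ small.

**Proof of 2.** Let $\varepsilon<1$ and $\delta=c_1N^{-k/(1-\varepsilon)}$. For each nonzero $P_j$, remove from $I$ the points where $|P_j(t,\gamma(t))|\le\delta^{1-\varepsilon}\|P_j\|$. By (5.1), the remaining set $I'$ has measure at least $|I|/2$ if $c_1$ is small.

For $t\in I'$, the function $\pi(s)=P_j(t,\gamma(t)+\delta s)$ satisfies
$$|\pi^{(i)}(s)|\le C\delta^{i\varepsilon}|\pi(0)|\qquad(i\ge1,\ |s|\le1). \tag{5.3}$$
In particular $|\pi(s)|\ge|\pi(0)|/2$. The functions $\tau^i\sigma^{(i)}(\tau)$ are bounded, so the chain rule gives $(\sigma\circ\pi)^{(m)}=O(\delta^{m\varepsilon})$.

By Taylor's theorem and the moment conditions, $|\mathcal T(\Psi)|\le CN^A\delta^{m\varepsilon}$. Choose $m\ge A/\varepsilon$, then $c_1$ small, and apply (5.2). Since $\varepsilon$ is arbitrary, this proves the claim. $\square$

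The next statement shows that, with polynomially bounded weight, neither affine neurons nor the wavelet neurons of [7] can produce the improvement of Corollary 4.5. Its affine part is in the spirit of the known results [2, 12].

**Proposition 5.2.** *Let $f$ have the local form in Definition 2.1(2), with $\gamma''(0)\ne0$, and let $A,\varepsilon>0$. Suppose that $\Psi$ has weight at most $N^A$, and consists either of $N$ neurons (3.1) or of $N$ affine neurons. Then $\|f-\Psi\|_{L^2(\Omega)}\ge cN^{-1/2-\varepsilon}$, with $c>0$ independent of $N$ and $\Psi$.*

*Proof.* Assume $\varepsilon<1$. For the neurons (3.1), we repeat the proof of Theorem 5.1(2). This time remove those $t$ for which $(t,\gamma(t))$ lies within $\delta^{1-\varepsilon}$ of a center $y_j$. They have total measure at most $2N\delta^{1-\varepsilon}$. For the other $t$, the function $\pi(s)=\xi_j|(t,\gamma(t)+\delta s)-y_j|^2$ satisfies (5.3). The argument then applies to the profile $\sigma(r^2-\cdot)$, with $\delta=c_1N^{-1/(1-\varepsilon)}$.

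For affine neurons, take $\chi\in C_c^\infty(U)$ with small support and $\chi=1$ near $0$. For large $\xi$ in a narrow cone about $e_2$, integration by parts in $x_2$ gives
$$\widehat{\chi f}(\xi)=\frac1{i\xi_2}\int(\chi\beta_1)(t,\gamma(t))\,e^{-i(\xi_1t+\xi_2\gamma(t))}dt+O(|\xi|^{-2}).$$
By stationary phase, $|\widehat{\chi f}(\xi)|\ge c|\xi|^{-3/2}$ there.

Each $\sigma(P_j)$ is bounded by $\|\sigma\|_\infty$ and constant along some unit vector $v_j$. Hence $|\widehat{\chi\sigma(P_j)}(\xi)|\le C_m|\xi\cdot v_j|^{-m}$ for all $m$.

Let $\lambda=C_2N^{1/(1-\varepsilon)}$ with $C_2$ large. From the part $\lambda\le|\xi|\le2\lambda$ of the cone, remove the $N$ strips $|\xi\cdot v_j|\le\lambda^\varepsilon$. This removes area $O(N\lambda^{1+\varepsilon})$ and leaves area at least $c\lambda^2$. On the remaining set, $|\widehat{\chi(f-\Psi)}|\ge c\lambda^{-3/2}$. Plancherel's theorem gives $\|f-\Psi\|_{L^2(\Omega)}^2\ge c/\lambda$. $\square$

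Theorems 4.4 and 5.1 match at the weight $N^{2/3}$.

**Corollary 5.3 (Exact exponents).** *Let a planar phantom $f$ satisfy the assumptions of Theorem 4.4 and have a nondegenerate edge of the same order $k$. Then*
$$E_{\mathcal D}(f;N,N^{2/3})=N^{-k/3+o(1)}.$$
*In particular, the Shepp–Logan phantom satisfies*
$$cN^{-1}\le E_{\mathcal D_{\rm rad}}(f;N,N^{2/3})\le C_\varepsilon N^{-1+\varepsilon}\qquad\text{for every }\varepsilon>0 .$$

*Proof.* Combine Theorem 4.4 with Theorem 5.1(1). The outer ellipse of the Shepp–Logan phantom is not a circle and meets no other edge. Away from its four vertices it is a nondegenerate edge of order $3$, by Example 2.2. $\square$

## 6. Conclusion

On planar phantoms, the approximation exponent of shallow radial networks can be raised from the wavelet value $1/2$ to any number below $1$. No further layer and no anisotropic neuron is needed. General quadratic networks reach any exponent below $5/3$ when the edges have nonvanishing curvature. For nondegenerate edges, both exponents are exact among networks of weight at most $N^{2/3}$.

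For larger polynomial weights we have not determined the exponent. For radial networks and the Shepp–Logan phantom it lies between $1$ and $3/2$, and we prove no lower bound when the weights are entirely unrestricted. The results concern phantoms rather than the whole space $\mathcal L^1$ of [7]. They are asymptotic, with constants that grow quickly as $\varepsilon\to0$. Whether an iterative method such as Gauss–Newton can find networks of this accuracy remains open.

## Appendix A. Two auxiliary lemmas

**Lemma A.1 (Straightening a patch).** *There is $r_*>0$ such that for every $0<\delta'<\frac12$ the following holds. There are finitely many numbers $\eta_\nu$ with $\frac12\le|\eta_\nu|\le8$, depending only on $\delta'$, such that every patch $a$ of small size $\ell$ satisfies*
$$a(x)=\sum_\nu\int b_\nu(x'/\ell,t)\,e^{it\eta_\nu\lambda Q(x)}dt+O(\ell^\infty)\qquad\text{for }|x|\le r_* .$$
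*The $b_\nu(s,t)$ are supported in $\{|s|\le1,\ |t-1|\le\delta'/2\}$, and each of their derivatives is bounded independently of the patch.*

*Proof.* For small $r_*$, the map $x\mapsto z=(x',Q(x))$ is a diffeomorphism on $|x|<2r_*$, with bounds uniform in the base point. In these coordinates, near $0$,
$$\rho=\rho_0(z')+z_n\rho_1(z),\qquad\rho_1(0)=1,$$
with uniformly smooth $\rho_0$ and $\rho_1$. On $\partial D$ we have $\rho=0$ and $z_n=O(|z'|^k)$. Hence $\rho_0(z')=O(|z'|^k)$, and every derivative of $s\mapsto\lambda\rho_0(\ell s)$ is bounded on $|s|\le1$.

Write $a(x)=\tilde a(s,\tau)$ with $s=x'/\ell$ and $\tau=\lambda Q(x)$, and extend $\tilde a$ by zero. Its support lies in $\{|s|\le1,\ |\tau|\le2\lambda\ell\}$. There
$$\lambda\rho=\lambda\rho_0(\ell s)+\tau\rho_1(\ell s,\tau/\lambda).$$
This function has modulus at least $|\tau|/2-C$, and its derivatives are $O(1+|\tau|)$. The derivatives of $\chi$ in $(s,\tau)$ are bounded. So the functions $\tilde a$ form a bounded subset of the Schwartz space. The same holds for the partial Fourier transforms $\hat a$, defined by $\tilde a(s,\tau)=\int\hat a(s,\eta)e^{i\eta\tau}d\eta$.

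In the integral for $\hat a(s,\eta)$, write $g(\lambda\rho)$ as a superposition of the functions $e^{i\zeta\lambda\rho}$ with $1\le|\zeta|\le4$, and substitute $\tau=\lambda\ell\tau'$. The amplitude is then uniformly smooth and supported in $|\tau'|\le2$. The phase has $\tau'$-derivative
$$\lambda\ell\big(\zeta(1+O(\ell))-\eta\big),$$
and its higher derivatives are $O(\lambda\ell)$.

If $|\eta|\notin[\frac12,8]$, the first derivative has modulus at least $c\lambda\ell(1+|\eta|)$. Since $\lambda\ell\ge1/\ell$, repeated integration by parts shows that these $\eta$ contribute $O(\ell^\infty)$ to $\tilde a$.

Cover $\{\frac12\le|\eta|\le8\}$ by finitely many intervals $\{|\eta/\eta_\nu-1|<\delta'/2\}$, and choose a subordinate smooth partition of unity $\omega_\nu$. Then
$$b_\nu(s,t)=|\eta_\nu|\,\omega_\nu(\eta_\nu t)\,\hat a(s,\eta_\nu t)$$
has the required properties. $\square$

**Lemma A.2 (Changing the profile).** *Let $\hat\psi\in C_c^\infty(\mathbb R)$. There is $\kappa>0$ such that for every $m\in\mathbb N$ there are $d_j\in\mathbb C$ with $\sum_j|d_j|=O(1)$ and*
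$$\psi(\tau)=\sum_{|j|\le m^2}d_j\,\sigma\big(\kappa(\tau-j/m)\big)+O(m^{-\infty}),\qquad\text{uniformly in }\tau\in\mathbb R .$$

*Proof.* Since $\widehat{\sigma'}(0)=1$, we can choose $\kappa$ so large that $\widehat{\sigma'}(\eta/\kappa)\ne0$ on the support of $\hat\psi$. Define a Schwartz function $\Theta$ by $\hat\Theta(\eta)=\widehat{\psi'}(\eta)/\widehat{\sigma'}(\eta/\kappa)$. Then
$$\psi(\tau)=\int\Theta(y)\,\sigma(\kappa(\tau-y))\,dy,$$
because both sides have the same derivative and vanish at $-\infty$.

The integrand is a Schwartz function of $y$, uniformly in $\tau$. By Poisson summation, the Riemann sum with mesh $1/m$ has error $O(m^{-\infty})$. Truncating it to $|y|\le m$ adds an error of the same order. Take $d_j=\Theta(j/m)/m$. $\square$
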